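# Sharp Global Optimality Requirements for Sparse Estimation via Arbitrary Regularized Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-convex regularizers can estimate a sparse parameter under weaker conditions than the $\ell_1$-norm, provided that the solution is approximately global as well as approximately stationary. We determine how far the global requirement can be relaxed when the regularizer is any non-negative lower semicontinuous function that vanishes at zero and is chosen independently of the data. For Gaussian designs with $n=2\alpha s\log(p/s)$ samples and equal non-zero coefficients, we compute the largest optimality gap that still forces approximate stationary solutions to be informative. It is exponentially small in $1/\alpha$, increases to about $0.194\|\theta^*\|_2^2$ at $\alpha=1$, and then jumps to infinity. For $\alpha<1$, every regularizer has an uninformative solution that nearly minimizes the objective over a whole half-space, and every prior of bounded norm has an exponential bottleneck. Under sparse eigenvalue conditions, bad local minimizers become unavoidable at the failure bound of the $\ell_1$-norm. No complexity assumption is used.

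## 1. Introduction

Sparse estimation asks for an $s$-sparse parameter $\theta^*\in\mathbb R^p$ from $n<p$ linear measurements. The limits of $\ell_1$-regularization are known precisely, both in terms of sparse eigenvalues (SE) [3, 6] and for Gaussian designs, where about $2s\log(p/s)$ samples are needed [7]. Non-convex regularizers are meant to go beyond these limits.

Pan and Zhang [13] showed that sharp concave regularizers do so. Their SE conditions approach those of $\ell_0$-regularization. Their error bound [13, Theorem 6] covers every solution that is approximate global and approximate stationary (AGAS). Coordinate descent (CD) supplies approximate stationarity, while the approximate global property depends on the initialization. This leaves three questions.

1. Can a better regularizer keep the relaxed SE conditions and dispense with the global property?
2. Can it do so for Gaussian designs with fewer samples than the $\ell_1$-norm needs?
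3. If not, how close to global must the solution be?

Earlier lower bounds concern restricted families of objectives. Traonmilin, Gribonval and Vaiter [15] proved that the $\ell_1$-norm is optimal among convex regularizers for criteria based on restricted isometry. Celentano and Montanari [4] found barriers for convex penalties under Gaussian designs. Zhang, Wainwright and Jordan [18] constructed an ill-conditioned design on which coordinate-separable penalties have bad local minima.

The closest work is that of Gamarnik and Zadik [9]. They proved an overlap gap for one objective, least squares over binary $s$-sparse vectors, when $n\le cs\log p$ for a small constant $c$ and $s$ is very small. Bandeira et al. [1] gave low-degree evidence of hardness, with a constant that approaches $2$ as $\log s/\log p\to0$. On the positive side, Loh and Wainwright [11] showed that all stationary points of mildly non-convex objectives are accurate when $n\ge Cs\log p$. These results leave open whether some non-convex, non-separable regularizer has only good local solutions where the $\ell_1$-norm fails.

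Our contributions are as follows.

- Once the SE ratio exceeds the $\ell_1$ bound by $1/s^2$, every coercive or monotone regularizer has a bad local minimizer on some design. This point is also a fixed point of CD (Theorem 1).
- For Gaussian designs, the same obstruction holds up to the sharp sample size $2s\log(p/s)$, for all $s=o(p)$. We assume no separability, symmetry, smoothness or sparseness of solutions (Theorem 2).
- We find the exact tolerance of the approximate global condition, optimized over all regularizers (Theorem 3).
- We show that randomized local search is trapped for exponential time, whatever bounded prior is used (Theorem 4).

**Denotation.** We write $\mathbf 1_{\mathcal S}$ for the indicator vector of $\mathcal S$, $\bar{\mathcal S}$ for its complement, and $x_\pm=\max\{\pm x,0\}$. For $u\in\mathbb R^n$, let $\|u\|_n=\|u\|_2/\sqrt n$.

## 2. Preliminaries

We take noiseless data $y=X\theta^*$, which the bounded noise model of [13] allows. The objective is
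$$\mathcal F(\theta)=\mathcal L(\theta)+\mathcal R(\theta),\qquad \mathcal L(\theta)=\tfrac12\|y-X\theta\|_n^2 .$$

**Definition 1 (Regularizer).** A regularizer is a lower semicontinuous function $\mathcal R:\mathbb R^p\to[0,\infty]$ with $\mathcal R(0)=0$. It may depend on $n,p,s$ and on the distribution of the data, but not on the realized $X$ or $\theta^*$. It is *coercive* if its sublevel sets are bounded. It is *monotone* if shrinking coordinates towards zero never increases it.

All regularizers in [13] are monotone. The next definition is taken from that paper.

**Definition 2 (AG and AS Solutions).** A point $\tilde\theta$ with $\mathcal F(\tilde\theta)<\infty$ is $\mu$-approximate global ($\mu$-AG) if $\mathcal F(\tilde\theta)\le\mathcal F(\theta^*)+\mu$. It is $\nu$-approximate stationary ($\nu$-AS) if, for every unit vector $d$,
$$\liminf_{x\downarrow0}\,[\mathcal F(\tilde\theta+xd)-\mathcal F(\tilde\theta)]/x\ge-\nu .$$

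The CD method of [13] changes one coordinate by the increment $x$ that minimizes $\mathcal F(\theta+xe_i)+\psi x^2/2$, where $\psi>0$. We call $\theta$ a *CD fixed point* if $x=0$ is the only minimizer for every $i$.

Let $\kappa_-(k)$ and $\kappa_+(k)$ be the minimum and maximum of $\|X\Delta\|_n^2$ over $k$-sparse unit vectors. For $k\ge2s$, put
$$K_*=(\sqrt k+\sqrt{k-s})^2/s .$$
Cai and Zhang [3] proved that $\ell_1$-minimization recovers every $s$-sparse vector if $\kappa_+(k)/\kappa_-(k)<K_*$. Under the same condition, the noiseless LASSO has error $O(\lambda\sqrt s)$ [17]. For $k=2s$ we have $K_*=3+2\sqrt2$.

**Definition 3 (Gaussian Model).** Fix $\alpha>0$, and let
$$N=p/s,\qquad n=\lfloor2\alpha s\log N\rfloor,\qquad \Sigma=\{\mathbf 1_{\mathcal S}/\sqrt s:|\mathcal S|=s\}.$$
The parameter $\theta^*$ is uniform on $\Sigma$. The design $X$ is independent of it and has i.i.d. $\mathcal N(0,1)$ entries. The *overlap* of $\theta$ is $m(\theta)=\langle\theta,\theta^*\rangle$. "With high probability" means with probability tending to one as $N\to\infty$, uniformly in $s$ and in the regularizer.

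Since $\mathcal R$ is arbitrary, the normalization $\|\theta^*\|_2=1$ loses nothing. Note that $\|\theta-\theta^*\|_2\ge1-m(\theta)$. A point whose overlap is at most $o(1)$ is therefore asymptotically no better than the zero vector.

## 3. Local Solutions under SE Conditions

**Theorem 1 (Failure Bound for All Regularizers).** Let $k\ge2s$, $p\ge k+\lceil\sqrt{k(k-s)}\rceil$, $n=p-1$ and $\rho>0$. Let $\mathcal R$ be coercive or monotone. Then there are a design with
$$\kappa_+(k)=1,\qquad \kappa_+(k)/\kappa_-(k)<K_*+1/s^2,$$
and an $s$-sparse $\theta^*$, such that $\mathcal F$ has a local minimizer $\tilde\theta$ with
$$\|\tilde\theta-\theta^*\|_2\ge0.8\,\|\theta^*\|_2 .$$
This point is a CD fixed point for every $\psi\ge1/s$. The non-zero entries of $\theta^*$ can be taken equal and arbitrarily close to $\rho$.

Below $K_*$, all local minimizers of the LASSO are accurate, because they are global. Hence $K_*$ is the exact threshold, up to $1/s^2$, for such a regularizer to have only accurate local minimizers. Since $\rho$ is arbitrary, a large zero gap of $\theta^*$ does not help.

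The designs are small perturbations of the known counterexamples to $\ell_1$-minimization [3, 6]. What is new is that they defeat every regularizer.

## 4. Local Solutions under Gaussian Designs

For $\alpha<1$, define
$$m_*=\frac{1-\alpha}2,\qquad \omega=\frac{1-\sqrt\alpha}{2(1+\sqrt\alpha)},\qquad \delta=N^{-\alpha\omega^2/100},\qquad H=\{\theta:m(\theta)\le m_*\}.$$
Thus $m_*$ is a constant, while $\delta\to0$ polynomially in $s/p$.

**Theorem 2 (Uninformative Local Solutions).** Let $\alpha<1$. For every regularizer, the following hold with high probability.

1. Suppose $\mathcal R(\theta)>2$ whenever $\|\theta\|_2>2/\delta$. Then there is $u$ with $\|u\|_n\le\delta^4$ that has the following property. For the design $\tilde X=X+u\theta^{*T}$ and the data $\tilde y=\tilde X\theta^*$, the objective attains its minimum over $H$ at a point $\tilde\theta$ with $m(\tilde\theta)\le\delta$. In particular, $\tilde\theta$ is a local minimizer. If $s\ge400/(1-\alpha)^2$, it is also a CD fixed point for every $\psi>0$.
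2. With no growth condition and no perturbation, $\mathcal F$ has a $2\delta$-AS solution $\tilde\theta$ with $m(\tilde\theta)\le2\delta$ and
$$\mathcal F(\tilde\theta)\le\mathcal F(\theta)+\delta(1+\|\theta\|_2)\quad\text{for all }\theta\in H .$$

This is stronger than the existence of a bad stationary point, which could be a saddle. In part 1, no move of length at most $m_*-\delta$ improves the objective.

The proof builds an auxiliary regression that carries too little information to locate $\theta^*$. At overlap $0$ it coincides with the true problem. At a prescribed overlap $t$ it coincides with a correlated copy of the true problem. An exchange argument then compares the two overlaps within a single copy.

### 4.1 The exact tolerance of AGAS solutions

The function $I(v)=v^2-v-\log v$ decreases from $\infty$ to $0$ on $(0,1]$. Define
$$\mu_*(\alpha)=\frac{v+v^2}2,\qquad\text{where } I(v)=\frac1\alpha . \tag{1}$$

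**Theorem 3 (Exact AG Tolerance).** Fix $\mu>0$.

1. If $\alpha<1$ and $\mu>\mu_*(\alpha)$, then for every regularizer, with high probability, the uninformative points of Theorem 2 are $\mu$-AG for their respective objectives.
2. If $\alpha<1$ and $\mu<\mu_*(\alpha)$, there is a regularizer for which, with high probability, every $\mu$-AG solution is a unit vector with overlap at least $(\sqrt{2\mu_*}-\sqrt{2\mu})/3$.
3. If $\alpha>1$, no AG condition is needed. There are constants $C,C'$, depending only on $\alpha$, with the following property. For every $\nu>0$ and $\mathcal R=C\nu\|\cdot\|_1/\sqrt s$, with high probability all $\nu$-AS solutions have error at most $C'\nu$. This persists under perturbations of $X$ of operator norm $o(\sqrt n)$.

Part 3 is known in substance [5] and is included to establish sharpness.

**Table 1.** The largest AG tolerance, in units of $\|\theta^*\|_2^2$.

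| $\alpha$ | $0.1$ | $0.25$ | $0.5$ | $\uparrow1$ | $>1$ |
|---|---|---|---|---|---|
| Tolerance | $2.3\times10^{-5}$ | $0.0092$ | $0.068$ | $0.194$ | $\infty$ |

### 4.2 Randomized local search

A local minimizer of an arbitrary objective may be shallow, so random moves might be expected to escape from it. The next theorem gives a quantitative barrier for the unperturbed design.

**Theorem 4 (Exponential Bottleneck).** Fix $\alpha<1$ and $B\ge1$. Let $\pi$ be any probability measure on $\{\|\theta\|_2\le B\}$, chosen independently of the data, and let $\sigma^2\ge\delta$. Define
$$\Pi(d\theta)\propto e^{-\|y-X\theta\|_2^2/(2\sigma^2)}\,\pi(d\theta).$$
There is $c=c(\alpha,B)>0$ such that, with high probability and uniformly in $\pi$ and $\sigma$, we have $\Pi(|m|\le\delta)>0$ and
$$\Pi(m_*/2\le m\le m_*)\le e^{-cn}\,\Pi(|m|\le\delta).$$

A regularizer corresponds to taking $\pi\propto e^{-n\mathcal R/\sigma^2}$ on the ball.

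Consider a Markov chain with invariant law $\Pi$ whose steps change $m$ by at most $m_*/2$. Start it from $\Pi$ conditioned on $|m|\le\delta$. At every time its law is at most $\Pi/\Pi(|m|\le\delta)$. It therefore reaches overlap $m_*/2$ within $T$ steps with probability at most $Te^{-cn}$. This is the usual bottleneck argument, as in [2].

## 5. Discussion on the Theorems

### 5.1 Consequences for sharp concave regularizers

The AG hypothesis in [13] cannot be removed by changing the regularizer once the estimation conditions go beyond those of the $\ell_1$-norm. Moreover, $\mu_*(\alpha)\sim\frac12e^{-1/\alpha}$ as $\alpha\to0$. Dividing the LASSO sample size by a factor $L$ thus forces an AG tolerance that is exponentially small in $L$.

The experiments in [13] use Gaussian amplitudes. Our lower bounds use equal amplitudes and do not conflict with them.

### 5.2 Independence of the design

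Some restriction on the dependence of $\mathcal R$ on $X$ is necessary. Suppose $X$ has full row rank and $\kappa_-(2s)>0$. By Tietze's extension theorem, $X$ has a continuous right inverse $D$ with $D(X\theta)=\theta$ for all $s$-sparse $\theta$. Take $\mathcal R(\theta)=\|\theta-D(X\theta)\|_2^2$. Moving along $\ker X$ shows that a local minimizer lies in the range of $D$. Moving along that range then shows that it equals $\theta^*$.

### 5.3 What is not proved

We do not know whether the perturbation or the growth condition can be removed from part 1 of Theorem 2. Part 2 of Theorem 3 gives a positive overlap, not a vanishing error. Finally, our theorems concern the landscape of the objective. They do not exclude algorithms whose initialization avoids the bad solutions.

## 6. Conclusion

The failure bounds of the $\ell_1$-norm, under SE conditions and under Gaussian designs, are also the limits of estimation by local optimality with any design-independent regularizer. Beyond them a global condition is indispensable. In the Gaussian model its exact tolerance is given by Eqn. (1).

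## 7. Technical Proofs

Three lemmas are needed for the Gaussian model. In the Gaussian proofs, $N$ is sufficiently large. The random objectives below are continuous functions of the data and $\theta$, plus a fixed lower semicontinuous function. Their infima are therefore measurable, and their minimizers can be selected measurably [14, Theorem 14.37].

**Lemma 1.** Let $y_1,y_2\sim\mathcal N(0,I_n)$ be jointly Gaussian with $\mathbb E\,y_1y_2^T=\varrho I_n$, where $\varrho\ge0$. Let $Z$ be independent of them. Let $f,g$ be measurable and extended real valued, and put $f_i=f(Z,y_i)$ and $g_i=g(Z,y_i)$. If $\mathbb P(g_1>f_2)\le q$, then $\mathbb P(g_1>f_1)\le\sqrt{2q}$.

**Proof.** Let $E_i=\{g_i>f_i\}$. On $E_1\cap E_2$ we have $g_1>f_2$ or $g_2>f_1$, since otherwise $g_1\le f_2<g_2\le f_1<g_1$. By symmetry, $\mathbb P(E_1\cap E_2)\le2q$.

Write $y_i=\sqrt\varrho\,y_0+\sqrt{1-\varrho}\,y_i'$ with independent standard Gaussian vectors. Given $(Z,y_0)$, the events $E_1,E_2$ are independent and equally likely. Jensen's inequality gives $\mathbb P(E_1\cap E_2)\ge\mathbb P(E_1)^2$. ∎

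The second lemma is a quantitative form of the known impossibility of estimation below threshold in the sparse Gaussian mean model (see, e.g., [12]).

**Lemma 2.** Let $\theta^*$ be uniform on $\Sigma$, and let $W$ be an independent standard Gaussian matrix. Fix $x\in\mathbb R^n$ with
$$0<a:=\|x\|_2/\sqrt s\le(1-\omega)\sqrt{2\log N}.$$
Let $\hat\theta$ be a possibly randomized function of $W+x\theta^{*T}$ with $\|\hat\theta\|_2\le B$. For $0<\eta\le B$ and $j=\lceil s\eta^2/(4B^2)\rceil$,
$$\mathbb P(|m(\hat\theta)|>\eta)\le\big[100(B/\eta)^4N^{-\omega^2}\big]^j .$$

**Proof.** Let $\mathcal S=\operatorname{supp}(\theta^*)$ and $b=\sqrt{2\log N}$. Projecting the columns on $x/\|x\|_2$ gives the sufficient statistic $z\sim\mathcal N(a\mathbf 1_{\mathcal S},I_p)$.

Let $\mathcal T=\{i:|\hat\theta_i|>\eta/(2\sqrt s)\}$. Then $|\mathcal T|\le4sB^2/\eta^2$ and
$$|m(\hat\theta)|\le\eta/2+B\sqrt{|\mathcal T\cap\mathcal S|/s}.$$
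Thus $|m(\hat\theta)|>\eta$ implies $|\mathcal T\cap\mathcal S|\ge j$. The latter event has probability at most $\binom sj\mathbb P(J\subset\mathcal T)$, where $J$ is a uniform $j$-subset of $\mathcal S$.

The event $\sum_{i\in J}z_i>jb$ has probability at most $e^{-j(b-a)^2/2}$. Let $Q$ be the law obtained by removing the mean of $z$ on $J$. Outside that event,
$$\frac{d\mathbb P}{dQ}\le e^{j(ab-a^2/2)}=N^je^{-j(b-a)^2/2}.$$
Under $Q$, given $\mathcal S\setminus J$, the set $J$ is independent of $\mathcal T$. It is uniform among the $j$-subsets of a set of at least $p/2$ indices. Hence $Q(J\subset\mathcal T)\le(8B^2/(\eta^2N))^j$.

Since $e^{-(b-a)^2/2}\le N^{-\omega^2}$, we obtain
$$\mathbb P(J\subset\mathcal T)\le\big[9(B/\eta)^2N^{-\omega^2}\big]^j .$$
Finally, $\binom sj\le(4eB^2/\eta^2)^j$ and $36e<100$. ∎

The third lemma gives the best fit of pure noise by any large subset of $\Sigma$. Related estimates for complete codebooks appear in [9, 16]. The concentration step at the end follows Frieze [8].

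**Lemma 3.** Let $\mathcal A\subset\Sigma$ be fixed, with $|\mathcal A|\ge|\Sigma|/\log N$. Let $y\sim\mathcal N(0,I_n)$, and let $W$ be an independent standard Gaussian matrix. Then, uniformly in $\mathcal A$,
$$M:=\min_{\theta\in\mathcal A}\|y-W\theta\|_n\longrightarrow\sqrt{2\mu_*(\alpha)}\quad\text{in probability.}$$

**Proof.** Since $\|y\|_n\to1$, rotation invariance lets us take $y=(1,\dots,1)^T$. Let $v$ be as in Eqn. (1).

*Lower bound.* For $0<w<v$ and $\theta\in\Sigma$,
$$\mathbb E\exp\Big(-\frac{1-w}{2w}\|y-W\theta\|_2^2\Big)=w^{n/2}e^{-n(1-w)/2}.$$
Markov's inequality gives
$$\mathbb P(\|y-W\theta\|_n^2\le w+w^2)\le e^{-nI(w)/2}.$$
We have $|\Sigma|\le(eN)^s=e^{nI(v)/2+o(n)}$ and $I(w)>I(v)$. A union bound, followed by $w\uparrow v$, proves the lower bound.

*Upper bound.* Let $Q$ be the law of $W$. Define $P_\theta$ by giving $W\theta$ the law $\mathcal N((1-v)y,vI_n)$ and keeping the conditional law of $W$ given $W\theta$. Put $L_\theta=dP_\theta/dQ$. Let $P$ and $L$ be the averages of $P_\theta$ and $L_\theta$ over $\mathcal A$. Under $P_\theta$ we have $\|y-W\theta\|_n^2\to v^2+v$ in probability.

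Fix $\theta\in\mathcal A$ with support $\mathcal S$. For $\emptyset\ne J\subset\mathcal S$, let $\tau=|J|/s$ and $u_J=W\mathbf 1_J/\sqrt{|J|}$. Under $P_\theta$,
$$u_J\sim\mathcal N\big(\sqrt\tau(1-v)y,\ (1-\tau(1-v))I_n\big).$$
Let $\Lambda_J$ be the density of this law with respect to $\mathcal N(0,I_n)$, evaluated at $u_J$. Put $\Lambda_\emptyset=1$. Then
$$\mathbb E_{P_\theta}\log\Lambda_J=\frac n2\big[-\tau v(1-v)-\log(1-\tau(1-v))\big]\le\frac n2\,\tau I(v)\le|J|\log N,$$
because the bracket is convex in $\tau$, vanishes at $0$, and equals $I(v)$ at $1$.

Each $\log\Lambda_J$ is a sum of $n$ independent quadratic polynomials in standard Gaussian variables, with coefficients bounded in terms of $v$. There are only $2^s=e^{o(n)}$ sets $J$. For fixed $\varepsilon>0$, Bernstein's inequality therefore gives, with $P_\theta$-probability $1-o(1)$,
$$\Lambda_J\le N^{|J|}e^{\varepsilon n}\quad\text{for all }J\subset\mathcal S. \tag{2}$$

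Under $P_\theta$, the columns outside $\mathcal S$ remain independent standard Gaussian vectors. Hence $\mathbb E_{P_\theta}[L_{\theta'}\mid W_{\mathcal S}]=\Lambda_J$ whenever $\operatorname{supp}(\theta')\cap\mathcal S=J$. The fraction of such $\theta'$ in $\mathcal A$ is at most $N^{-|J|}\log N$. On the event (2),
$$\mathbb E_{P_\theta}[L\mid W_{\mathcal S}]\le2^se^{\varepsilon n}\log N .$$
It follows that $P(L\le e^{2\varepsilon n})\to1$, and so
$$Q\big(M\le\sqrt{v+v^2}+\varepsilon\big)\ge\tfrac12e^{-2\varepsilon n}.$$

The function $M$ is $n^{-1/2}$-Lipschitz in $W$, so $Q(|M-\mathbb EM|\ge x)\le2e^{-nx^2/2}$. Comparing the two bounds gives $\mathbb EM\le\sqrt{v+v^2}+\varepsilon+3\sqrt\varepsilon$. Since $\varepsilon$ is arbitrary, concentration completes the proof. ∎

### 7.1 Proof of Theorem 1

Let $d_0=\sqrt{k(k-s)}$ and $d=\lceil d_0\rceil$. We first take $p=k+d$.

*The designs.* For $z\in\mathbb R^p$ and an $s$-sparse $\theta^*\ne z$, put
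$$h=\frac{\theta^*-z}{\|\theta^*-z\|_2},\qquad \ell(\theta)=\langle h,\theta-z\rangle .$$
Choose $X\in\mathbb R^{(p-1)\times p}$ with $X^TX/n=I-hh^T$. Then $Xz=X\theta^*$, so
$$\mathcal F=\mathcal G_z-\tfrac12\ell^2,\qquad \mathcal G_z(\theta)=\tfrac12\|\theta-z\|_2^2+\mathcal R(\theta). \tag{3}$$
The function $\mathcal G_z$ does not depend on $\theta^*$.

Take $z_0=(\rho s/p)\mathbf 1$ and $\theta^*=\rho\mathbf 1_{\mathcal S}$ with $|\mathcal S|=s$. Then $h_i^2=(p-s)/(ps)$ on $\mathcal S$, and $h_i^2=s/(p(p-s))$ elsewhere. The first value is the larger. Thus $\kappa_+(k)=1$ and
$$\frac1{\kappa_-(k)}=\frac{p(p-s)}{s(p-k)}=K_*+\frac{(d-d_0)^2}{sd}<K_*+\frac1{s^2}.$$
Also $0<h_i^2<1/s$ for all $i$. Since $p\ge(2+\sqrt2)s$,
$$\|\theta^*-z_0\|_2=\sqrt{1-s/p}\,\|\theta^*\|_2>0.8\|\theta^*\|_2 .$$

For small $\iota>0$, these strict inequalities persist for all $\theta^*$ in
$$V=\{\rho(1\pm\iota)\mathbf 1_{\mathcal S}:|\mathcal S|=s\}$$
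and all $z$ in a small open ball $U$ around $z_0$. The set $V$ affinely spans $\mathbb R^p$ and has mean $z_0$. We may therefore assume that $U$ lies in the interior of its convex hull.

*Case 1: for some $z\in U$, the function $\mathcal G_z$ has a minimizer $\hat z\ne z$.* Since $z$ is an interior point, we can choose $\theta^*\in V$ with $\ell(\hat z)<0$. Define
$$\mathcal J=\mathcal F+\tfrac12\ell_+^2=\mathcal G_z-\tfrac12\ell_-^2 .$$

This function attains its minimum. That is immediate if $\mathcal R$ is coercive. Suppose that $\mathcal R$ is monotone. Along a minimizing sequence, $\ell$ is bounded above and the component orthogonal to $h$ is bounded. No entry of $h$ vanishes. So, for a large constant $L$, raising a value $\ell<-L$ to $-L$ along $h$ shrinks every coordinate and leaves $\mathcal L$ unchanged. The sequence can thus be taken bounded.

Let $\tilde\theta$ minimize $\mathcal J$. Then $\mathcal J(\tilde\theta)\le\mathcal J(\hat z)<\min\mathcal G_z$, which forces $\ell(\tilde\theta)<0$. Hence $\mathcal F=\mathcal J$ near $\tilde\theta$, and $\tilde\theta$ is a local minimizer of $\mathcal F$. Moreover, for all $\theta$,
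$$\mathcal F(\theta)\ge\mathcal F(\tilde\theta)-\tfrac12\langle h,\theta-\tilde\theta\rangle^2, \tag{4}$$
because $\mathcal F=\mathcal J-\frac12\ell_+^2$ and $\ell_+(\theta)\le|\ell(\theta)-\ell(\tilde\theta)|$.

*Case 2: every $z\in U$ minimizes $\mathcal G_z$.* Then $\mathcal R$ is finite on $U$ and satisfies $|\mathcal R(z)-\mathcal R(z')|\le\frac12\|z-z'\|_2^2$ there. Hence it is constant on $U$. Take any $\theta^*\in V$ and $\tilde\theta=z=z_0$. This is a local minimizer because $\mathcal L(z_0)=0$. Eqn. (4) follows from Eqn. (3).

In both cases $\ell(\tilde\theta)\le0$, so
$$\|\tilde\theta-\theta^*\|_2\ge\ell(\theta^*)=\|\theta^*-z\|_2>0.8\|\theta^*\|_2 .$$
Eqn. (4) and $h_i^2<1/s\le\psi$ show that $\tilde\theta$ is a CD fixed point.

For larger $p$, apply the above to $\mathcal R_0(\theta)=\min_w\{\mathcal R(\theta,w)+\frac12\|w\|_2^2\}$, where $w$ collects the additional coordinates. This is again a coercive or monotone regularizer. Pad $h$ and $\theta^*$ with zeros, and append a minimizing $w$ to $\tilde\theta$. The sparse eigenvalues, local minimality, the error bound and Eqn. (4) are preserved. ∎

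### 7.2 Proof of Theorem 2

Put $\epsilon=\delta^4$ and $\eta=\delta^6$, and let $A_t=\{\theta:|m(\theta)-t|\le\eta\}$.

Write $X=X_\perp+y\theta^{*T}$, where $X_\perp=X(I-\theta^*\theta^{*T})$. The vector $y$ is standard Gaussian and independent of $Z=(\theta^*,X_\perp)$. The residual is
$$r_y(\theta)=y-X\theta=(1-m(\theta))\,y-X_\perp\theta .$$
The perturbation in the theorem replaces $y$ by $y+u$. Minimizing the perturbed objective over $\|u\|_n\le\epsilon$ gives
$$\Phi_y(\theta)=\tfrac12\big(\|r_y(\theta)\|_n-\epsilon|1-m(\theta)|\big)_+^2+\mathcal R(\theta).$$

**Part 1.** With high probability, every perturbed objective is at most $1$ at the origin. By the growth condition, we may therefore set $\mathcal R=\infty$ outside the ball of radius $2/\delta$. All finite infima below are then attained.

*Step 1: the auxiliary regression.* Fix $t\in[\delta,m_*]$. Let $y_1,w$ be independent standard Gaussian vectors, independent of $Z$. Define
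$$\beta=\frac2{1+\sqrt{1-2t}},\qquad \zeta=\beta y_1-w,\qquad y_2=\frac{y_1-t\zeta}{1-t}=\frac{\sqrt{1-2t}\,y_1+tw}{1-t}.$$
The vector $y_2$ is standard Gaussian and is positively correlated with $y_1$.

The auxiliary regression has response $y_1$ and design
$$X'=X_\perp+\zeta\theta^{*T}=W+\beta y_1\theta^{*T},\qquad W=X_\perp-w\theta^{*T}.$$
Here $W$ is a standard Gaussian matrix independent of $(\theta^*,y_1)$. The residual $r'(\theta)=y_1-X'\theta$ satisfies the two identities
$$r'-r_{y_1}=-m\,(\zeta-y_1),\qquad r'-r_{y_2}=(t-m)(\zeta-y_2). \tag{5}$$
Define the auxiliary objective
$$\mathcal D(\theta)=\tfrac12\big(\|r'(\theta)\|_n-\epsilon(1-t/2)\big)_+^2+\mathcal R(\theta).$$
It depends on the randomness only through $(X',y_1)$.

*Step 2: comparison on two slabs.* Let $\mathcal E$ be the event that $\|y_1\|_n$ and $\|w\|_n$ are both at most $1+\omega$. Then
$$\mathbb P(\mathcal E^c)\le2e^{-\omega^2n/2}\le3\delta^{100}.$$
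We have $1\le\beta\le2$, $\omega<1/2$ and $\zeta-y_1=(1-t)(\zeta-y_2)$. So on $\mathcal E$, both $\|\zeta-y_i\|_n$ are at most $6$.

By Eqn. (5), on $A_0$,
$$\|r_{y_1}\|_n-\epsilon|1-m|\le\|r'\|_n-\epsilon+7\eta .$$
Similarly, on $A_t$,
$$\|r_{y_2}\|_n-\epsilon|1-m|\ge\|r'\|_n-\epsilon(1-t)-7\eta .$$
Since $7\eta\le\epsilon t/2$, we conclude that on $\mathcal E$,
$$\Phi_{y_1}\le\mathcal D\ \text{ on }A_0,\qquad \mathcal D\le\Phi_{y_2}\ \text{ on }A_t. \tag{6}$$

*Step 3: the auxiliary minimizer is uninformative.* Since $t\le m_*$,
$$\beta\sqrt\alpha\le\frac{2\sqrt\alpha}{1+\sqrt\alpha}=1-2\omega .$$
If $\|y_1\|_n\le1+\omega$, it follows that $\beta\|y_1\|_2/\sqrt s\le(1-\omega)\sqrt{2\log N}$.

Condition on such a $y_1$. Apply Lemma 2, with $B=2/\delta$, to a minimizer of $\mathcal D$. As $N^{-\omega^2}\le\delta^{100}$, this minimizer lies outside $A_0$ with probability at most $1600\delta^{72}$. By Eqn. (6), except with probability $\delta^{70}$,
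$$\inf_{A_0}\Phi_{y_1}\le\min\mathcal D\le\inf_{A_t}\Phi_{y_2}.$$

*Step 4: exchange.* Lemma 1 now gives
$$\mathbb P\Big(\inf_{A_0}\Phi_y>\inf_{A_t}\Phi_y\Big)\le2\delta^{35}.$$
At most $\delta^{-6}$ slabs $A_t$ cover the set $\{\delta\le m\le m_*\}$. Hence, with high probability, $\Phi_y$ attains its minimum over $H$ at a point $\tilde\theta$ with $m(\tilde\theta)\le\delta$.

Let $u$ attain the minimum defining $\Phi_y(\tilde\theta)$, and let $\tilde{\mathcal F}$ be the corresponding perturbed objective. For every $\theta\in H$,
$$\tilde{\mathcal F}(\tilde\theta)=\Phi_y(\tilde\theta)\le\Phi_y(\theta)\le\tilde{\mathcal F}(\theta).$$

*Step 5: coordinate moves.* Changing a coordinate outside $\operatorname{supp}(\theta^*)$ does not change $m$. With high probability, the columns of $\tilde X$ on that support all have $\|\cdot\|_n$-norm at least $1/2$.

Any point with objective at most $\tilde{\mathcal F}(\tilde\theta)$ has residual norm at most $2$. An improving move in one of these coordinates therefore has length at most $8$. It changes $m$ by at most $8/\sqrt s\le0.8m_*$, so it stays in $H$. This contradicts minimality over $H$.

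**Part 2.** Apply part 1 to $\mathcal R_1=\mathcal R+\delta\|\cdot\|_2$. Let $\bar\theta$ be the resulting point, and let $\mathcal F_1$ and $\tilde{\mathcal F}_1$ be the unperturbed and perturbed objectives.

Wherever either objective is at most $2$, we have $\|\theta\|_2\le2/\delta$. There the residuals differ by at most $3\delta^3$ in $\|\cdot\|_n$, and the objectives by at most $7\delta^3$. Since $\tilde{\mathcal F}_1(\bar\theta)\le1$,
$$\mathcal F_1(\bar\theta)\le\inf_H\mathcal F_1+14\delta^3 .$$

As in Ekeland's variational principle, let $\tilde\theta$ minimize $\mathcal F_1(\theta)+\delta\|\theta-\bar\theta\|_2$ over $H$. Then $\|\tilde\theta-\bar\theta\|_2\le14\delta^2$. Hence $m(\tilde\theta)\le2\delta$, and $\tilde\theta$ is interior to $H$.

The minimized function is $\mathcal F$ plus a $2\delta$-Lipschitz function, so $\tilde\theta$ is $2\delta$-AS. Finally, for $\theta\in H$,
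$$\mathcal F(\tilde\theta)\le\mathcal F_1(\bar\theta)\le\mathcal F(\theta)+\delta\|\theta\|_2+14\delta^3 .\qquad∎$$

### 7.3 Proof of Theorem 3

Let $w$ be a fresh standard Gaussian vector, and put $W=X_\perp+w\theta^{*T}$. This matrix is standard Gaussian and independent of $(\theta^*,y)$. With high probability, for all $\theta$,
$$\|X\theta-W\theta\|_n=|m(\theta)|\,\|y-w\|_n\le2|m(\theta)| . \tag{7}$$

**Part 1.** Define
$$\mathcal A=\{\theta\in\Sigma:\ \mathcal R(\theta)\le\mathcal R(\theta^*),\ m(\theta)\le N^{-1/2}\}.$$
Since $\theta^*$ is uniform, the first condition holds for at least a fraction $2/\log N$ of $\Sigma$, except with probability $2/\log N$. On $\Sigma$, the overlap is non-negative and has mean $1/N$. The second condition therefore removes a fraction at most $N^{-1/2}$.

Thus Lemma 3 applies conditionally on $\theta^*$. Together with Eqn. (7), it gives a unit vector $\theta'\in\mathcal A\subset H$ with
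$$\mathcal F(\theta')\le\mathcal F(\theta^*)+\mu_*+o(1).$$
The same inequality holds for the perturbed objective, because the residual of $\theta'$ changes by at most $\delta^4$. Comparing each point of Theorem 2 with $\theta'$ proves the claim.

**Part 2.** Let $\mathcal R$ be zero on $\Sigma\cup\{0\}$ and infinite elsewhere. The origin is not $\mu$-AG, since $\mathcal L(0)\to1/2>\mu_*$. If $\theta\in\Sigma$ is $\mu$-AG, then Lemma 3 with $\mathcal A=\Sigma$ and Eqn. (7) give
$$\sqrt{2\mu}\ge\sqrt{2\mu_*}-o(1)-2m(\theta),$$
which implies the stated bound.

**Part 3.** Choose $\varepsilon>0$ with $1+\varepsilon<\sqrt\alpha$, and let $\lambda=\nu/(\varepsilon\sqrt s)$. Let $\tilde\theta\ne\theta^*$ be $\nu$-AS for $\mathcal R=\lambda\|\cdot\|_1$. Put $\Delta=\tilde\theta-\theta^*$ and $\mathcal S=\operatorname{supp}(\theta^*)$. Stationarity in the direction $-\Delta$ and convexity give
$$\|X\Delta\|_n^2+\lambda\|\Delta_{\bar{\mathcal S}}\|_1\le(1+\varepsilon)\lambda\sqrt s\,\|\Delta\|_2 . \tag{8}$$
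So $\Delta/\|\Delta\|_2$ belongs to
$$\mathcal C=\{x:\|x\|_2=1,\ \|x_{\bar{\mathcal S}}\|_1\le(1+\varepsilon)\sqrt s\}.$$

Gordon's inequality [10] states that, for $g\sim\mathcal N(0,I_p)$,
$$\mathbb E\min_{x\in\mathcal C}\|Xx\|_2\ge\sqrt{n-1}-\mathbb E\max_{x\in\mathcal C}\langle g,x\rangle .$$
Let $b=\sqrt{2\log N}$. For $x\in\mathcal C$,
$$\langle g,x\rangle\le\|g_{\mathcal S}\|_2+(1+\varepsilon)b\sqrt s+\|(|g|-b)_+\|_2 .$$
Since $\mathbb E(|g_i|-b)_+^2\le e^{-b^2/2}=1/N$, the expected maximum is at most $(1+\varepsilon)\sqrt{2s\log N}+2\sqrt s$.

By Gaussian concentration, $\min_{\mathcal C}\|Xx\|_n\ge c(\alpha)>0$ with high probability. Such a bound survives perturbations of operator norm $o(\sqrt n)$. Eqn. (8) then yields $\|\Delta\|_2\le C'\nu$. ∎

### 7.4 Proof of Theorem 4

Use the construction of Section 7.2 with $\mathcal R=0$. Steps 1 and 2 do not use the growth condition. Define
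$$\mathcal Z_y(A)=\int_Ae^{-n\Phi_y/\sigma^2}\,d\pi,\qquad \Pi'(d\theta)\propto e^{-n\mathcal D(\theta)/\sigma^2}\pi(d\theta).$$
Let $j=\lceil sm_*^2/(64B^2)\rceil$ and $q=N^{-\omega^2j/2}$. Then $q\le\delta^{50}$, and $q\le e^{-c_1n}$ for some $c_1=c_1(\alpha,B)>0$.

Fix $t\in[m_*/2,m_*]$. A sample from $\Pi'$ is a randomized estimator of norm at most $B$. Condition on $y_1$ with $\|y_1\|_n\le1+\omega$, and apply Lemma 2 at the levels $\eta$ and $m_*/4$. This gives
$$\mathbb E\,\Pi'(A_0^c)\le\delta^{70},\qquad \mathbb E\,\Pi'(A_t)\le q .$$
By Markov's inequality, except with probability $2\delta^{25}$, the event $\mathcal E$ holds, $\Pi'(A_0)\ge1/2$ and $\Pi'(A_t)\le\sqrt q$. Eqn. (6) then implies
$$\mathcal Z_{y_2}(A_t)\le2\sqrt q\,\mathcal Z_{y_1}(A_0).$$

Apply Lemma 1 with $f=-\mathcal Z_y(A_t)$ and $g=-2\sqrt q\,\mathcal Z_y(A_0)$. The same inequality holds with a single $y$, except with probability $2\delta^{12}$. Summing over at most $\delta^{-6}$ slabs, we get with high probability
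$$\mathcal Z_y(m_*/2\le m\le m_*)\le q^{1/4}\,\mathcal Z_y(A_0). \tag{9}$$

It remains to replace $\Phi_y$ by $\mathcal L$. We have $\Phi_y\le\mathcal L$ everywhere, which handles the left side of Eqn. (9). On $A_0$,
$$\mathcal L\le\tfrac12\big(\sqrt{2\Phi_y}+2\epsilon\big)^2\le(1+2\epsilon)\Phi_y+2\epsilon .$$
Jensen's inequality therefore gives
$$\int_{A_0}e^{-n\mathcal L/\sigma^2}d\pi\ge e^{-2\epsilon n/\sigma^2}\,\mathcal Z_y(A_0)^{1+2\epsilon}. \tag{10}$$

For each fixed $\theta$ in the ball, $\mathbb E\,m(\theta)^2\le B^2/N$ and $\mathbb E\,\mathcal L(\theta)\le(B+1)^2/2$. So, with high probability, the set $A_0\cap\{\mathcal L\le1/\delta\}$ has $\pi$-measure at least $1/2$. Then $\mathcal Z_y(A_0)\ge\frac12e^{-n/\delta^2}>0$.

Since $\epsilon=\delta^4$, the right side of Eqn. (10) is at least $e^{-o(n)}\mathcal Z_y(A_0)$. Combining this with Eqn. (9) and $A_0\subset\{|m|\le\delta\}$ proves the theorem with $c=c_1/5$. ∎
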